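# Scavenging Exploration from Known Greedy Ad Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy evaluation from the log of an ad server that never explores. On each of $n$ pages, the server ranks $k$ ads by bid times smoothed click rate, so the ads chosen by a new policy may never appear on most pages. We assume that the server's bids and pseudo-counts are known bounded integers, that clicks are independent with fixed rates, and that each page is visited $L$ times. No model relates one page to another.

When the rates are bounded away from 0 and 1, we show that every policy can be evaluated with error $O(n^{-\kappa}+e^{-\kappa L})$ for some $\kappa>0$. This holds for any fixed number of ads. Under the standard factoring assumption, it also holds for slates with unknown position effects. For a single slot, with rates at most $p$, priors worth $O(1)$ clicks and $L\ge(\ln n)/p$, the error is $O(p(n^{-1/2+\eta}+e^{-1/p}))$ for every $\eta>0$. The rate $n^{-1/2}$ is not attainable in general. For a family of single-slot servers with $k\ge3$, we determine the exact minimax exponent, which equals $1/2$ for some ranges of click rates and is arbitrarily small for others.

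## 1. Introduction

Policy evaluation in the contextual bandit setting asks how a new policy would perform, given only a log produced by an old one. The usual methods require the old policy to randomize. Langford, Strehl and Wortman (2008) showed that deterministic logs can also be used, a process they named *exploration scavenging*. Their exploration policy may learn from its history, but it must ignore the current input and choose every action often. Strehl et al. (2010) allowed dependence on the input but ruled out learning from the logged data, and asked what can be done when the policy does both.

The simplest ad server does both. It keeps a click-rate estimate for each ad on each page and shows the ads that currently look best. Such a greedy server is known to get stuck (Banihashem et al., 2023). In the example of Section 3.4, if three established ads have click rate $3/4$, then a fourth ad is ever shown on only one page in 27, however long the server runs. The pages on which it appears are also unrepresentative, since they were selected by the poor performance of its competitors. Any guarantee based on how often the log covers the new policy leaves a constant error here.

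In this paper, we show that such logs are nevertheless sufficient. An unlucky run of users can make a deterministic server try any ad, so the noise in the clicks acts as a source of exploration. The probability of this exploration depends on the unknown click rates, and the server stops measuring an ad as soon as it abandons it. The main task is to correct for a probability that cannot be estimated on any one page.

We first show that noise alone is not enough. There is a policy that tries every action on every page with probability at least $1/2$ and whose log still does not permit evaluation. We then give a sufficient condition on the exploration policy, which we call *pumpability*. Greedy servers with integer bids and pseudo-counts satisfy it when click rates are bounded away from 0 and 1. If the server is known and each page has logarithmically many visits, polynomially many pages then suffice to evaluate any policy, or to evaluate another learning algorithm over a fixed horizon. We sharpen the rate in two single-slot cases. It is close to $n^{-1/2}$ for rare clicks, and for one family of servers we find the exact exponent.

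In Section 4, we turn to slates of ads under the factoring assumption. The log of a known greedy ranker determines both the attention decay coefficients and the value of any slate policy. Langford et al. (2008) needed input-independent exploration for both tasks.

Most work on adaptively collected logs relies on known randomization (Zhan et al., 2021; Waudby-Smith et al., 2022). Results for deterministic or greedy policies typically restrict how rewards vary across inputs (Bastani et al., 2021; Narita et al., 2022). Pooling many small experiments has been studied with fixed sample sizes (Tian et al., 2017) and, through empirical Bayes, with adaptive ones (Adusumilli et al., 2026). The closest idea is that of Eckles et al. (2020), who treat measurement noise as randomization in a regression discontinuity design and balance a latent variable by weighting. They consider one threshold decision, and note that binomial noise then gives only partial identification. We use their viewpoint, but obtain consistency from the sequence of decisions that a learner makes.

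## 2. The Greedy Logging Setting

There are $n$ inputs, called *pages*, and $k$ actions, called *ads*. Showing ad $a$ on page $x$ yields a click with unknown probability $\mu(x,a)$ and a *miss* otherwise, independently across visits. The log contains $L$ visits to each page. The value of a policy $h$ is

$$V(h)=\frac1n\sum_{x=1}^n\mu(x,h(x)).$$

When the page is fixed we write $\mu_a$ for $\mu(x,a)$.

A *greedy policy* is specified on each page by a table of positive integers: a bid $b_a$ and pseudo-counts $\alpha_a<\beta_a$ for each ad. If ad $a$ has received $s_a$ clicks in $t_a$ impressions on the page, its *index* is

$$b_a\,\frac{s_a+\alpha_a}{t_a+\beta_a}.$$

The policy shows the ad with the largest index. Ties go to the ad with fewer impressions, and then to the smaller label. The tables are fixed in advance and known to the evaluator. They may depend on the page in any way, and may be correlated with the true rates.

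A *record* is a finite sequence of actions and outcomes on one page that is consistent with the exploration policy. We write $P_\mu(\omega)$ for the probability that the page's log begins with the record $\omega$. It is convenient to imagine that each ad has an infinite *stack* of independent outcomes, read one entry per impression.

One property of greedy policies is used throughout. Fix an integer $K$ large enough that $e_a:=Kb_a\alpha_a-\beta_a\ge1$ for all $a$. Define the *credit* of ad $a$ at level $K$ as

$$Kb_a(s_a+\alpha_a)-(t_a+\beta_a).\tag{1}$$

The credit starts at $e_a$, falls by 1 with a miss, and rises by $Kb_a-1$ with a click. It is positive exactly when the index exceeds $1/K$. An ad with zero credit is therefore never shown while another has positive credit. This gives the *credit property*:

> If every stack eventually brings its ad's credit to zero, then the log begins by reading each stack exactly up to its first zero.

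We write $|s|=\sum_as_a$ and $Z^s=\prod_aZ_a^{s_a}$ for $s\in\mathbb N^k$. The letters $B$ and $c$ denote positive constants that may change from line to line. They never depend on $n$, $L$ or the unknown rates.

## 3. Evaluating Policies

In this section one ad is shown per visit. We start with what cannot be done, then give the general technique, and finally study the rate of convergence.

### 3.1. Impossibility Results

Some noise is needed. If the leading ad is always clicked, a greedy policy shows nothing else. One might hope that evaluation is possible whenever noise gives each action a fair chance of being tried. The following theorem shows that this is false.

**Theorem 1** *There is a deterministic exploration policy with $k=2$, and there are distributions $G,G'$ over $(\mu_1,\mu_2)\in\{1/3,2/3\}^2$, with the following properties. On every page, each ad is eventually shown with probability at least $1/2$. For every $L$, the log of a page has the same law whether its rates are drawn from $G$ or from $G'$. Yet $E_{G'}[\mu_2]-E_G[\mu_2]=1/9$.*

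**Proof:** The policy shows ad 1 until its misses outnumber its clicks, and shows ad 2 from then on. It switches with probability 1 if $\mu_1=1/3$ and with probability $1/2$ if $\mu_1=2/3$.

Under both distributions, let $\mu_1=1/3$ with probability $1/3$. Let $\mu_2=1-\mu_1$ under $G$ and $\mu_2=\mu_1$ under $G'$. The means of $\mu_2$ are $4/9$ and $5/9$.

Records without a switch have the same probability under $G$ and $G'$. A given sequence of outcomes that causes a switch after $s$ clicks has probability $(2/9)^s(1-\mu_1)$. Conditional on it, the two values of $\mu_1$ are equally likely. Hence $\mu_2$ is conditionally uniform on $\{1/3,2/3\}$ under both distributions. ∎

### 3.2. Techniques for Policy Evaluation

Fix $\gamma\in(0,1/2)$ and let $\Theta=[\gamma,1-\gamma]^k$. We look for records containing segments that can be repeated any number of times, and whose probabilities together determine the rates.

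Call an exploration policy on one page *pumpable* if there are records $\omega_s$ of length $O(1+|s|)$, one for each $s\in\mathbb N^k$, and positive real-analytic functions $M,Z_1,\dots,Z_k$ on an open set $U\supset\Theta$, such that

1. $P_\mu(\omega_s)=M(\mu)Z(\mu)^s$ for all $s$ and all $\mu\in\Theta$, and
2. the map $\mu\mapsto Z(\mu)$ is one-to-one on $U$, with nonsingular Jacobian.

Every greedy policy is pumpable. Take $K>1/\gamma$ with all $e_a\ge1$, and let the stack of ad $a$ begin with

$$(e_a-1\text{ misses}),\quad s_a\text{ copies of }(\text{one click, then }Kb_a-1\text{ misses}),\quad(\text{one miss}).\tag{2}$$

Its credit first reaches zero at the end of this string. By the credit property, these strings form a record $\omega_s$, with

$$M=\prod_a(1-\mu_a)^{e_a},\qquad Z_a=\mu_a(1-\mu_a)^{Kb_a-1}.$$

The derivative of $Z_a$ is strictly negative on $(1/K,1)$, which gives the second condition.

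The next theorem turns pumpability into a nearly unbiased estimate from a single page. It uses a standard form of the Bernstein–Walsh theorem (Siciak, 1981; see Levenberg, 2006): if $g$ is real-analytic on a neighborhood of a compact set $S\subset\mathbb R^r$, then there are polynomials of degree at most $d$ that are within $Be^{-cd}$ of $g$ on $S$.

**Theorem 2** *For every pumpable policy and every polynomial $\varphi$, there are constants $B>1$ and $c>0$ such that the following holds. For every $d\ge0$, there is a function $F_d$ of the first $B(d+1)$ visits to a page with*

$$|F_d|\le B^{d+1}\qquad\text{and}\qquad\sup_{\mu\in\Theta}\big|E_\mu[F_d]-\varphi(\mu)\big|\le Be^{-cd}.$$

**Proof:** By the inverse function theorem, $g=(\varphi/M)\circ Z^{-1}$ is real-analytic on the open set $Z(U)$. Choose a polynomial $\sum_{|s|\le d}c_sz^s$ within $Be^{-cd}$ of $g$ on $Z(\Theta)$. These polynomials are uniformly bounded on a fixed cube inside $Z(\Theta)$, so $\sum_s|c_s|\le B^{d+1}$. Set

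$$F_d=\sum_{|s|\le d}c_s\,I(\text{the log begins with }\omega_s).\tag{3}$$

Then $E_\mu[F_d]=M(\mu)\sum_sc_sZ(\mu)^s$, which is within $Be^{-cd}$ of $M(\mu)g(Z(\mu))=\varphi(\mu)$. ∎

The bias is small for every rate vector, including those under which the ad of interest is rarely tried. Averaging over pages gives the main result of this section.

**Theorem 3** *Suppose that all rates lie in $[\gamma,1-\gamma]$ and that each page is served by a known policy from a fixed finite family of pumpable policies. One such family is the greedy policies with table entries at most $W$. There are $B,\kappa>0$, depending only on the family and $\gamma$, such that for every $h$ and $\delta\in(0,1)$ there is an estimator satisfying, with probability at least $1-\delta$,*

$$|\hat V(h)-V(h)|\le B\left(\frac{\ln(2/\delta)}{n}\right)^{\kappa}+Be^{-\kappa L}.\tag{4}$$

**Proof:** Apply Theorem 2 on page $x$ with $\varphi(\mu)=\mu_{h(x)}$. There are finitely many pairs of a policy and an ad, so the constants can be taken to be the same on all pages.

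Put $\epsilon=\sqrt{\ln(2/\delta)/n}$. We may assume that $\epsilon<1$ and $L\ge B$, since otherwise (4) is trivial. Let $d$ be the largest integer with $B^d\le\epsilon^{-1/2}$ and $B(d+1)\le L$, and let $\hat V(h)$ be the average of $F_d$ over the pages. The pages are independent. By Hoeffding's inequality, with probability at least $1-\delta$,

$$|\hat V(h)-V(h)|\le2B^{d+1}\epsilon+Be^{-cd}\le2B\epsilon^{1/2}+Be^{-cd}.$$

Since $d+2$ is at least a constant multiple of $\min\{\ln(1/\epsilon),L\}$, this gives (4). ∎

**Corollary 4** *Under the conditions of Theorem 3:*

1. *For any finite class $H$, one can select a policy whose value, with probability at least $1-\delta$, is within twice the bound (4) of the best in $H$, with $\delta/|H|$ in place of $\delta$.*
2. *For any fixed polynomial $\varphi$, the bound (4) holds for estimating $\frac1n\sum_x\varphi(\mu(x,\cdot))$, with constants depending on $\varphi$.*
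3. *For any continuous $\varphi$, this average can be estimated consistently as $n,L\to\infty$.*

The first claim is a union bound, the second has the same proof as Theorem 3, and the third follows from the second by polynomial approximation.

The expected reward of a bandit algorithm over a fixed number of visits is a polynomial in $\mu$. A company can therefore estimate what it would gain by exploring from a log in which it never explored.

### 3.3. Tighter Bounds for Rare Clicks

The exponent in Theorem 3 may be small. In advertising, however, clicks are rare, and a prior is typically worth a few clicks. In this regime a different estimator comes close to $n^{-1/2}$ and needs no lower bound on the rates. It computes a statistic at many levels $K$ and extrapolates to $K=0$.

**Theorem 5** *Fix $k$, $A\ge1$ and $\eta\in(0,1/2)$. There is a constant $B$, depending only on these, such that the following holds for every $p\in(0,1/2]$. Suppose that all rates lie in $[0,p]$, that each page is served by a known greedy policy with $b_a,\alpha_a\le A$ and $\beta_a\le A/p$, and that $L\ge(\ln n)/p$. Then for every $h$ there is an estimator with*

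$$E|\hat V(h)-V(h)|\le Bp\,\big(n^{-1/2+\eta}+e^{-1/p}\big).$$

**Proof:** Fix a page, write $h$ for $h(x)$, and let $o_a=\mu_a/(1-\mu_a)\le2p$. Define coefficients $c_s$ by the power series

$$\frac{o_h}{1+o_h}\prod_a(1+o_a)^{-\beta_a}=\sum_sc_so^s,$$

and put $g_s=c_so^s\prod_a(1-\mu_a)^{-\beta_a}$.

Let $R\ge1$ be a constant, chosen below. We may assume $p\le1/(4R)$, because otherwise the estimator 0 already satisfies the bound. Taking absolute values of the coefficients replaces each factor $1+o_a$ by $1-o_a$. Since $\beta_a\le A/p$, it follows that

$$\sum_sg_s=\mu_h,\qquad\sum_s|g_s|R^{|s|}\le B_R\,p,\tag{5}$$

where $B_R$ does not depend on $p$.

*The statistic at level $K$.* Let $K\ge4A/p$, so that $e_a\ge3A/p\ge2\beta_a+1$. Let $N_a(j)$ count the strings with $j$ clicks that first bring the credit of $a$ to zero at their last entry. Placing all the clicks before the $e_a$th miss shows that $N_a(j)\ge\binom{e_a+j-1}{j}$.

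We have $c_s=0$ if $s_h=0$, and otherwise

$$|c_s|=\binom{\beta_h+s_h-1}{s_h-1}\prod_{a\ne h}\binom{\beta_a+s_a-1}{s_a}.$$

Each factor with $a\ne h$ is at most $N_a(s_a)$. The first factor is at most $N_h(s_h)/e_h$, because $(\beta_h+j)/j\le(e_h+j)/(j+1)$ for all $j\ge1$.

Fix an integer $\sigma\ge0$ and put $\sigma'=A(\sigma+kA)$. If all credits at level $K$ reach zero, with click counts $s$ satisfying $|s|\le\sigma$, set $X_K=c_s/\prod_aN_a(s_a)$. Otherwise set $X_K=0$. Dividing by path counts in this way goes back to Girshick et al. (1946).

Then $|X_K|\le1/e_h\le p$, and $X_K$ is determined by the first $K\sigma'$ visits. By (1) and the credit property,

$$E[X_K]=\sum_{|s|\le\sigma}g_sY_s^K,\qquad Y_s=\prod_a(1-\mu_a)^{b_a(s_a+\alpha_a)}\in[1-p\sigma',1].\tag{6}$$

*Extrapolation.* For $J\ge1$, let

$$P(y)=y^J\sum_{i<J}\binom{J+i-1}{i}(1-y)^i=\sum_{j=J}^{2J-1}\lambda_jy^j.$$

This is the probability of seeing $J$ successes before $J$ failures in trials with success probability $y$. Hence $0\le1-P(y)\le(4(1-y))^J$ on $[0,1]$. Expanding the powers of $1-y$ gives $\sum_j|\lambda_j|\le8^J$.

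Choose $J=\lfloor\eta\log_8n\rfloor$ and $\epsilon=8^{-1/(2\eta)}/4$. Let $\sigma$ be the largest integer with

$$A(\sigma+kA)\le\epsilon\min\{J/(8A),\,1/p\}.$$

Then $\sigma\ge c\min\{\ln n,1/p\}-B$, with constants that do not involve $R$. We can therefore fix $R$ so that $R^{-\sigma}\le B(n^{-1/2}+e^{-1/p})$. If $\sigma<0$, the estimator 0 has error at most $pR^{-\sigma}$ and we are done.

Otherwise let $q=\lfloor\epsilon/(p\sigma')\rfloor\ge1$. Then $qJ\ge4A/p$, and $Y_s^q\ge1-\epsilon$ for $|s|\le\sigma$. Set

$$F=\sum_{j=J}^{2J-1}\lambda_jX_{qj}.$$

This uses at most $2Jq\sigma'\le(\ln n)/p$ visits, and $|F|\le8^Jp\le n^\eta p$. By (5) and (6),

$$|E[F]-\mu_h|=\Big|\sum_{|s|\le\sigma}g_sP(Y_s^q)-\sum_sg_s\Big|\le B_R\,p\,\big((4\epsilon)^J+R^{-\sigma}\big).$$

Since $(4\epsilon)^J\le Bn^{-1/2}$, averaging $F$ over the independent pages completes the proof. ∎

### 3.4. An Exact Rate with Three or More Ads

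We now ask whether a rate slower than $n^{-1/2}$ is only a weakness of our estimators. We answer this for the following server. All bids are 1. Ads $1,\dots,k-1$ are *incumbents*, with $(\alpha_a,\beta_a)=(2,3)$. Ad $k$ is a *newcomer*, with $(\alpha_k,\beta_k)=(1,2)$.

An incumbent's index exceeds $1/2$ exactly when it has at least as many clicks as misses. The newcomer is first shown when all incumbents have fallen to $1/2$. All rates lie in an interval $\mathcal I=[p_0,p_1]$ with $1/2<p_0<p_1<1$, and $h$ always shows the newcomer.

The answer involves one constant of the interval $\mathcal I$. Put

$$z=\mu(1-\mu),\qquad q_0=1-p_0,\qquad z_0=p_0q_0,\qquad\rho=\sqrt{z_0}/2,$$

so that $z_0<\rho<1/4$. Let $S$ be the image of $\mathcal I$ under $z$, and let $\Delta$ be the complex disc $|z|\le\rho$. Define $\theta$ as the least number in $[0,1]$ such that

$$|f(0)|\le\|f\|_S^{1-\theta}\,\|f\|_\Delta^{\theta}\quad\text{for all real polynomials }f,\tag{7}$$

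where the norms are suprema.

By the two-constants theorem (Ransford, 1995), (7) holds with $\theta$ replaced by the harmonic measure of the circle $|z|=\rho$ in $\Delta\setminus S$, seen from 0. Thus $\theta<1$. Moreover $\theta\to0$ as $p_1\to1$, since the slit $S$ then approaches 0. Taking $f(z)=z_0-z$ shows that $\theta>0$, and that $\theta\to1$ as $p_1\to p_0$.

**Theorem 6** *Fix $k\ge3$ and $\mathcal I$, and suppose that $L/\ln n\to\infty$. For the server above,*

$$\inf_{\hat V}\sup_\mu E|\hat V-V(h)|=n^{-\kappa^*+o(1)},\qquad\kappa^*=\frac12\min\left\{1,\ \frac{k-1}{k-2}\,\theta\right\}.$$

*The lower bound holds for every $L$.*

For each $k\ge3$, then, the exponent is $1/2$ on narrow intervals and tends to 0 as $p_1\to1$. The ratio $(k-1)/(k-2)$ has a simple source. We must correct for $k-1$ abandoned incumbents, but the server can return to one of them and measure it for as long as we need.

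**Proof:** Write $m=k-1$. For $\operatorname{Re}\mu>1/2$ and $|z|<1/4$ we have $1-\mu=u(z)$, where $u(z)=(1-\sqrt{1-4z})/2$. The function $u$ has nonnegative Taylor coefficients, and its only zero is a simple zero at 0.

*Upper bound, step 1: an expansion of the constant 1.* Fix $\theta'\in(0,\theta)$. Some real polynomial $f$ with $f(0)=1$ violates (7) for $\theta'$. There is then a $\tau>0$ with

$$\|f\|_S<e^{-\theta'\tau},\qquad\|f\|_\Delta<e^{(1-\theta')\tau}.$$

The second inequality persists on a slightly larger disc, of radius below $1/4$. The first persists on $z(\mathcal I_\epsilon)$, where $\mathcal I_\epsilon$ is the closed complex $\epsilon$-neighborhood of $\mathcal I$ and $\epsilon$ is small. We also take $\epsilon$ small enough that $z(\mathcal I_\epsilon)\subset\Delta\setminus\{0\}$ and $\operatorname{Re}\mu>1/2$ on $\mathcal I_\epsilon$.

For $d\ge0$, consider

$$\frac{1-f(z)^d\,(1-df'(0)z)}{u(z)\,z\,(1-4z)}.$$

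The numerator vanishes to second order at 0. This function is therefore analytic on the larger disc, where it is bounded by $Be^{(1-\theta')\tau d}$. A Taylor polynomial $P_d$ of degree $O(d)$ approximates it on $\Delta$ to within $Be^{-\theta'\tau d}$.

It follows that $H_d(\mu)=(1-\mu)z(1-4z)P_d(z)$ is within $Be^{-\theta'\tau d}$ of 1 on $\mathcal I_\epsilon$, and that $H_0=0$. Write

$$D_d=H_d-H_{d-1}=(1-\mu)Q_d(z).$$

The polynomial $Q_d$ has degree $O(d)$ and is divisible by $z(1-4z)$. Moreover,

$$\sum_{d\ge1}D_d=1\text{ on }\mathcal I,\qquad\|D_d\|_{\mathcal I_\epsilon}\le Be^{-\theta'\tau d},\qquad\|Q_d\|_\Delta\le Be^{(1-\theta')\tau d}.\tag{8}$$

*Step 2: two estimates of $D_d$ from an incumbent's stack.* The first reads the stack until misses outnumber clicks. This happens with exactly $s$ clicks with probability $\mathrm{Cat}_s\,z^s(1-\mu)$, where $\mathrm{Cat}_s$ is the Catalan number. In that case, let $X_d$ be the coefficient of $z^s$ in $Q_d$ divided by $\mathrm{Cat}_s$. If it never happens, let $X_d=0$. Then $E[X_d]=D_d(\mu)$, and by Cauchy's estimate,

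$$E[X_d^2]\le\|Q_d\|_\Delta^2\sum_{s\le\deg Q_d}\frac{4^s}{\mathrm{Cat}_s}\le Bd^{3}e^{2(1-\theta')\tau d}.\tag{9}$$

Note that $X_d\ne0$ only if $1\le s\le\deg Q_d$.

The second estimate uses a long run of the ad. Let $N$ be an integer and $N'=\lceil2N/(2p_0-1)\rceil$. Consider the event that the stack begins with a miss and a click, and that over the next $N'$ entries the running difference of clicks and misses stays nonnegative and ends at $N$ or more.

The walk stays nonnegative forever with probability $(2\mu-1)/\mu$. It ends below $N$ with probability at most $e^{-cN}$, and it falls below zero from height $N$ with probability at most $e^{-cN}$. The event therefore has probability $(1-\mu)(2\mu-1)+O(e^{-cN})$.

Since $1-4z=(2\mu-1)^2$, the function $g(\mu)=Q_d(z)/(2\mu-1)$ is a polynomial. On the event above, let $X'_d$ be the symmetric unbiased estimator of $g(\mu)$ computed from the following $N$ entries. Otherwise let $X'_d=0$.

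If $g_j$ are the Taylor coefficients of $g$ at $\mu$, the orthogonal decomposition of that estimator gives it second moment $\sum_jg_j^2z^j/\binom Nj$. By Cauchy's estimate this is at most $2\|g\|_{\mathcal I_\epsilon}^2$ once $N\ge(\deg g)/\epsilon^2$. For such $N$,

$$E[X'_d]=D_d(\mu)+O(e^{-cN}),\qquad E[(X'_d)^2]\le Be^{-2\theta'\tau d}.\tag{10}$$

*Step 3: the estimator.* We combine these estimates as in the sparse-grid construction of Smolyak (1963). For positive integers $\vec d=(d_1,\dots,d_m)$, let $a^*$ be the first coordinate at which $\vec d$ is largest. Define

$$T_{\vec d}=I(\text{the newcomer's stack begins with a miss})\cdot X'_{d_{a^*}}(\text{stack }a^*)\prod_{a\ne a^*}X_{d_a}(\text{stack }a).$$

If $T_{\vec d}\neq0$, the server behaves as follows. All incumbents fall to index $1/2$. The newcomer is shown, misses, and drops to $1/3$. Ad $a^*$ has one impression and the other incumbents have at least three, so $a^*$ is shown next. It is clicked, and it keeps the lead for $N'+N$ further visits. Thus all the entries needed to compute a nonzero $T_{\vec d}$ appear in the first $O(|\vec d|+N)$ visits, and $T_{\vec d}$ is a function of the log.

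Let

$$J=\left\lfloor\frac{m\ln n}{2(m-1)\tau}\right\rfloor,\qquad F=\sum_{|\vec d|\le J}T_{\vec d},$$

and take $N$ to be a large constant multiple of $J$. This uses $O(\ln n)$ visits. The stacks are independent, so (8) and (10) give

$$|E[F]-(1-\mu_k)|\le J^{B}e^{-\theta'\tau J}.$$

Since $d_{a^*}\ge|\vec d|/m$, (9) and (10) give

$$\sqrt{E[F^2]}\le J^B\max\{1,\ e^{(1-\theta'-1/m)\tau J}\}.$$

Our choice of $J$ ensures that $n^{-1/2}\le e^{-(1-1/m)\tau J}$. The average of $1-F$ over the pages therefore has expected error at most

$$(\ln n)^B\big(n^{-1/2}+n^{-\theta'm/(2(m-1))}\big)$$

for large $n$. Letting $\theta'\uparrow\theta$ proves the upper bound.

*Lower bound, step 1: a signed mixture that imitates an ad that is always clicked.* The passage from a complex-analytic inequality to a pair of priors is in the spirit of Polyanskiy et al. (2017). For $d>0$, (7) implies

$$e^{-\theta d}|f(0)|\le\|f\|_S+e^{-d}\|f\|_\Delta.$$

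Apply the Hahn–Banach theorem to the functional $(f|_S,f)\mapsto e^{-\theta d}f(0)$, using the norm on the right. We obtain a signed measure $\nu$ on $S$, which we identify with $\mathcal I$, such that

$$\|\nu\|\le1,\qquad|\nu(f)-e^{-\theta d}f(0)|\le e^{-d}\|f\|_\Delta.$$

In particular $\nu(1)\ge e^{-\theta d}/2$ for large $d$.

The inequality extends by uniform approximation to $z^su(z)^y=\mu^s(1-\mu)^{s+y}$. For $s\ge0$ and $y\ge1$, we get

$$|\nu(z^su^y)|\le\min\{e^{-d}\rho^su(\rho)^y,\ z_0^sq_0^y\}.\tag{11}$$

We claim that, for large $d$,

$$\sum_{s\ge0,\,y\ge1}\binom{2s+y}{s}\frac{\nu(z^su^y)^2}{z_0^sq_0^y}\le Bd^2e^{-2d}.\tag{12}$$

Let $v=\sqrt{q_0/2}<1/2$. Since $\sqrt{p_0/2}+\sqrt{q_0/2}\le1$, we have $v(1-v)\ge\rho$, and so $u(\rho)\le v$. By the first bound in (11), every term of (12) is at most $e^{-2d}(2u(\rho)^2/q_0)^y\le e^{-2d}$.

By the second bound, the terms with $2s+y=t$ sum to at most $\Pr(\mathrm{Bin}(t,p_0)<t/2)\le e^{-ct}$. Using the first estimate for $t$ up to a large multiple of $d$, and the second beyond it, proves (12).

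*Step 2: two populations of pages.* Define

$$\lambda=\tfrac12|\nu|+\big(1-\tfrac12\|\nu\|\big)\delta_{p_0},\qquad\lambda'=\tfrac12(\delta_{p_1}+\delta_{p_0}),\qquad\nu'=\tfrac12(\delta_{p_1}-\delta_{p_0}),$$

$$G_0=\lambda^{\otimes m}\otimes\lambda',\qquad G_1=G_0+(\nu/2)^{\otimes m}\otimes\nu'.$$

Both $G_0$ and $G_1$ are probability distributions on $\mathcal I^k$. Their means of $\mu_k$ differ by at least $ce^{-\theta md}$.

For the log of one page, let $w_a(\mu)=\mu^{s_a}(1-\mu)^{t_a-s_a}$, using the final counts. The likelihood ratio of $G_1$ to $G_0$ is $1+\prod_{a\le k}\psi_a$, where

$$\psi_a=\frac{\nu(w_a)}{2\lambda(w_a)}\quad(a\le m),\qquad\psi_k=\frac{\nu'(w_k)}{\lambda'(w_k)}.$$

Each $|\psi_a|$ is at most 1, and $\psi_k=0$ if the newcomer is never shown.

When the newcomer is first shown, no index exceeds $1/2$. From then on at most one index exceeds $1/2$, because an ad in that position is shown until it falls back. Hence if $\psi_k\ne0$, at least $m-1$ incumbents end with more misses than clicks.

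Let $\Psi_a$ be the supremum of $\psi_a^2$ over all prefixes of stack $a$ with more misses than clicks, or 0 if there are none. Under $G_0$ these variables are independent. Bounding the supremum by a sum, and using $\lambda(\{p_0\})\ge1/2$ and (12), gives $E[\Psi_a]\le Bd^2e^{-2d}$. The $\chi^2$ divergence between the two laws of a page's log is therefore at most

$$m\,(Bd^2e^{-2d})^{m-1},$$

whatever the value of $L$.

Suppose that $\theta m<m-1$. Take $d=(1+\eta)(\ln n)/(2(m-1))$ for a small $\eta>0$, and draw the pages independently from $G_0$ or from $G_1$. The divergence per page is $o(1/n)$, so the total variation distance between the two logs tends to 0. In each case $V(h)$ is within $O(n^{-1/2})$ of its mean, in expectation. The two means differ by at least $cn^{-(1+\eta)\kappa^*}$, which is much larger than $n^{-1/2}$. Le Cam's two-point argument gives a risk of at least this order, and we let $\eta\to0$.

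It remains to show that the risk is always at least $cn^{-1/2}$. Give every incumbent rate $p_0$, and draw the newcomer's rates independently from $\lambda'$. Each page fails to show the newcomer with probability at least $1-q_0/p_0$. Given the log, the rates on those pages are still independent draws from $\lambda'$. Their contribution to $V(h)$ has fluctuations of order $n^{-1/2}$ that no estimator can predict. ∎

This example also explains two features of Theorem 3. First, the newcomer is shown on a page with probability at most $(q_0/p_0)^{k-1}$, so the number of pages must grow at least exponentially with $k$.

Second, an error term that is exponential in $L$ is unavoidable. Lagrange interpolation gives a signed measure on $\mathcal I$ of norm $e^{O(L)}$ that evaluates every polynomial of degree at most $L$ at $\mu=1$. Using its normalization as $\nu$ makes the two laws of the log identical, while the means differ by $e^{-O(L)}$.

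## 4. Application to Internet Advertising

An ad server usually fills several slots, and an ad's position affects its clicks. In this section we extend Theorem 3 to this setting. We first estimate the position effects and then evaluate slate policies.

### 4.1. Slates and the Factoring Assumption

There are $\ell\le k$ slots. The *greedy ranker* shows the $\ell$ ads with the largest indices, in decreasing order, with the same tie rule as before. Its counts $s_a$ and $t_a$ are totals over all slots.

We adopt the factoring assumption used by Langford et al. (2008). Ad $a$ in slot $i$ is clicked with probability $C_i\,\mu(x,a)$, where $C_1=1$ and the *attention decay coefficients* $C_2,\dots,C_\ell$ are unknown and shared by all pages. We also assume that clicks are independent across slots. A policy $h$ that puts ad $h_i(x)$ in slot $i$ has value

$$V(h)=\frac1n\sum_x\sum_{i=1}^{\ell}C_i\,\mu(x,h_i(x)).$$

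Throughout this section, $\mu(x,a)\in[\gamma,1-\gamma]$, $C_i\in[\gamma,1]$, and the tables are known with entries at most $W$. Constants depend only on $k,\ell,W$ and $\gamma$.

### 4.2. Estimating Attention Decay Coefficients

The usual approach compares the click rates of the same ad in different slots (Langford et al., 2008; Agarwal et al., 2019). Under a greedy ranker, this comparison is confounded, because the ad's own clicks cause it to move. We instead compare consecutive impressions, including those in which the ad stays where it was. This is the quasi-differencing device of panel data analysis (Wooldridge, 1997; Chamberlain, 2022).

**Theorem 7** *Under the assumptions of Section 4.1, there is a constant $B$ such that, if $L\ge B$, there are estimates $\hat C_i\in[\gamma,1]$ for which, with probability at least $1-\delta$,*

$$\max_i|\hat C_i-C_i|\le B\sqrt{\ln(2/\delta)/n}.$$

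**Proof:** Fix $i<\ell$ and a table. We first construct a record $\omega$ with the following property. At the visit after $\omega$, a known ad $a$ is in slot $i$. At the visit after that, it is in slot $i$ or $i+1$, and the latter has positive probability.

Let $v_0$ be the largest index outside the initial slate, or 0 if $k=\ell$. It is smaller than every bid in that slate. Assign to the $\ell$ displayed ads targets $v_1>\dots>v_\ell>v_0$, all smaller than their bids.

Begin with $N$ visits in which all these ads are clicked, where $N$ is large. Their indices are now above their targets, and each later visit changes an index by at most $W/N$. Next, let each ad be clicked exactly when its index is below its target. After finitely many visits, every index is within $W/N$ of its target and remains so.

Continue in this way, except that the ad $a$ in slot $i$ now always misses. Stop at the first moment when some outcome of the next visit would put $a$ below the ad in slot $i+1$. If $W/N$ is small compared with the gaps between the $v_j$, this record has the required property.

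Let $r$ and $r'$ indicate clicks on $a$ at the two visits after $\omega$, and let $D$ indicate that $a$ moves to slot $i+1$. If the log begins with $\omega$, put

$$X=r'D,\qquad Y=r-r'(1-D).$$

Otherwise put $X=Y=0$. Let $w$ be the probability that the log begins with $\omega$ and $a$ moves. Then

$$E[X]=w\,C_{i+1}\mu_a,\qquad E[Y]=w\,C_i\mu_a.$$

There are finitely many tables, and all click probabilities lie in $[\gamma^2,1-\gamma]$. So $E[Y]\ge c$ on every page. By Hoeffding's inequality, the ratio of the page averages of $X$ and $Y$ estimates $C_{i+1}/C_i$ with the stated accuracy whenever $\ln(2/\delta)/n$ is small. Multiply these ratios and clip the results to $[\gamma,1]$, using 1 if a ratio is undefined. When $\ln(2/\delta)/n$ is not small, the bound is trivial. ∎

### 4.3. Evaluating Slate Policies

The credit property fails for slates, since an ad with zero credit may be needed to fill a slot. We recover it by using records in which the same $\ell-1$ ads hold the upper slots while all the others compete for the last one.

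**Theorem 8** *Under the assumptions of Section 4.1, there are $B,\kappa>0$ such that, for every slate policy $h$ and every $\delta\in(0,1)$, there is an estimator satisfying (4) with probability at least $1-\delta$. The estimator does not need to know the attention decay coefficients.*

**Proof:** Fix a page. Call the ads in the first $\ell-1$ slots of the initial slate *anchors*, and the others *runners*. For notation only, number the anchors $1,\dots,\ell-1$ and the runners $\ell,\dots,k$. Fix an integer $K>\max\{8W,\gamma^{-2}\}$, and put $T_0=\sum_{a\ge\ell}e_a\ge W$.

*The records.* For each anchor $i$, let $v_i=1-i/(2\ell)$ and $\phi_i=v_i/b_i$. Let $\Lambda$ be a large integer, divisible by every $Kb_a$, for which every $\phi_i\Lambda$ is an integer.

In a *standard block* of $\Lambda$ visits, anchor $i$ is clicked at the $t$th visit exactly when $\lfloor\phi_it\rfloor>\lfloor\phi_i(t-1)\rfloor$. Every anchor misses at the first visit of such a block. An *$i$-block* is the same, except that anchor $i$ is clicked at that visit.

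For $m\in\mathbb N^k$, prescribe outcomes as follows.

- The anchors are all clicked for $T_0$ visits. They then follow $1+\sum_{a\ge\ell}m_a$ standard blocks, and finally $m_i$ $i$-blocks for each $i<\ell$.
- Each runner $a<k$ receives the string (2) with $m_a\Lambda/(Kb_a)$ copies.
- Runner $k$ receives the string (2) with $(1+m_k+\sum_{i<\ell}m_i)\Lambda/(Kb_k)$ copies.

The runners' strings have total length $T_0+\Lambda(1+|m|)$, which is also the length of each anchor's string.

*Consistency with the ranker.* After a runner's opening misses, its credit never exceeds $t_a+\beta_a$. Its index is then at most $2/K$, which is below its initial index. During the first $T_0$ visits the anchors' indices increase, so they hold the upper $\ell-1$ slots.

While some runner has index above $2/K$, the last slot goes to such a runner, which is still in its opening misses. Thus from time $T_0$ on, every runner has index at most $2/K<1/2$.

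After $t\ge T_0$ visits, anchor $i$ has at least $T_0+\phi_i(t-T_0)-1$ clicks. Hence

$$b_i(s_i+\alpha_i)\ge T_0+(t-T_0)/2\ge(t+\beta_i)/2,$$

and its index is at least $1/2$. The anchors therefore hold the upper slots throughout. The last slot runs the single-slot greedy policy on the runners, and by the credit property it reads their strings exactly. The prescribed outcomes form a record $\omega_m$.

For $t\ge T_0+\Lambda$, anchor $i$ has $\phi_it+O(T_0+t/\Lambda)$ clicks. Its index is $v_i+O(1/\Lambda)$, with a constant independent of $\Lambda$ and $m$. For large $\Lambda$, anchor $i$ is in slot $i$ from that time on. Before that time, the anchors' outcomes and slots do not depend on $m$.

*Their probabilities.* Put $y_i=C_i\mu_i$ for anchors and $y_a=C_\ell\mu_a$ for runners. Define

$$A=\prod_{i<\ell}y_i^{\phi_i\Lambda}(1-y_i)^{(1-\phi_i)\Lambda},\qquad R_a=\big(y_a(1-y_a)^{Kb_a-1}\big)^{\Lambda/(Kb_a)}.$$

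The probability of $\omega_m$ is $M(\mu,C)Z^m$, where $M$ is the probability of $\omega_0$, a positive polynomial, and

$$Z_a=AR_a\quad(a\ge\ell),\qquad Z_i=AR_k\,\frac{y_i}{1-y_i}\quad(i<\ell).$$

The ratios $Z_i/Z_k$ determine the anchors' $y_i$, and hence $A$ and every $R_a$. Each $R_a$ determines $y_a$, because its derivative is strictly negative for $y_a\in(1/K,1)$ and $y_a\ge\gamma^2>1/K$. So the map $(\mu,C)\mapsto(Z,C)$ has an analytic inverse on a neighborhood of the parameter box.

*The estimator.* Repeat the proof of Theorem 2 in the variables $(Z,C)$, with $\varphi=\sum_iC_i\mu_{h_i(x)}$. This yields a statistic $F_d(C)$ of the form (3) that uses $O(d+1)$ visits and has bias at most $Be^{-cd}$. Its coefficients are polynomials in $C$ of degree at most $d$, and the absolute values of all their coefficients sum to at most $B^{d+1}$. Consequently

$$|F_d(C)|\le B^{d+1},\qquad|F_d(\hat C)-F_d(C)|\le dB^{d+1}\max_i|\hat C_i-C_i|.$$

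Let $\hat V(h)$ be the page average of $F_d(\hat C)$, with $\hat C$ from Theorem 7. With $\epsilon=\sqrt{\ln(2/\delta)/n}$, Hoeffding's inequality and a union bound give an error of $O((d+1)B^{d+1}\epsilon+e^{-cd})$ with probability at least $1-\delta$. Choosing $d$ as in Theorem 3 gives (4). ∎

The policy $h$ is not limited to reordering the ads that the server displayed. It may use ads that never entered the slate on most pages.

## 5. Conclusion

We have shown that the log of a known greedy server can evaluate policies that it does not cover, for any fixed number of ads and slots. The exploration comes from noise in the clicks, and repeatable patterns in the server's behavior let us correct for it. With three or more ads, this correction can force a rate slower than $n^{-1/2}$, and we found the exact exponent for one family of servers.

The results require a known server with integer tables, stationary and independent clicks, and repeated visits to each page. The exponents in Theorems 3 and 8 are not claimed to be optimal, the constants are large, and we have not tested the estimators on data. We do not know whether similar guarantees hold for rules such as the Gittins index, whose level sets are not straight lines in the counts.

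## References

Adusumilli, K., Gu, J., & Tao, J. (2026). Empirical Bayes for compound adaptive experiments. arXiv:2609.17158.

Agarwal, A., Zaitsev, I., Wang, X., Li, C., Najork, M., & Joachims, T. (2019). Estimating position bias without intrusive interventions. *ACM International Conference on Web Search and Data Mining*.

Banihashem, K., Hajiaghayi, M., Shin, S., & Slivkins, A. (2023). Bandit social learning: Exploration under myopic behavior. arXiv:2302.07425.

Bastani, H., Bayati, M., & Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science*, *67*, 1329–1349.

Chamberlain, G. (2022). Feedback in panel data models. *Journal of Econometrics*, *226*, 4–20.

Eckles, D., Ignatiadis, N., Wager, S., & Wu, H. (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.

Girshick, M. A., Mosteller, F., & Savage, L. J. (1946). Unbiased estimates for certain binomial sampling problems with applications. *Annals of Mathematical Statistics*, *17*, 13–23.

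Langford, J., Strehl, A., & Wortman, J. (2008). Exploration scavenging. *25th International Conference on Machine Learning*.

Levenberg, N. (2006). Approximation in $\mathbb C^N$. *Surveys in Approximation Theory*, *2*, 92–140.

Narita, Y., Okumura, K., Shimizu, A., & Yata, K. (2022). Counterfactual learning with general data-generating policies. arXiv:2212.01925.

Polyanskiy, Y., Suresh, A. T., & Wu, Y. (2017). Sample complexity of population recovery. *Conference on Learning Theory*.

Ransford, T. (1995). *Potential theory in the complex plane*. Cambridge University Press.

Siciak, J. (1981). Extremal plurisubharmonic functions in $\mathbb C^N$. *Annales Polonici Mathematici*, *39*, 175–211.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady*, *4*, 240–243.

Strehl, A., Langford, J., Li, L., & Kakade, S. (2010). Learning from logged implicit exploration data. *Advances in Neural Information Processing Systems*. See also arXiv:1003.0120.

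Tian, K., Kong, W., & Valiant, G. (2017). Learning populations of parameters. *Advances in Neural Information Processing Systems*.

Waudby-Smith, I., Wu, L., Ramdas, A., Karampatziakis, N., & Mineiro, P. (2022). Anytime-valid off-policy inference for contextual bandits. arXiv:2210.10768.

Wooldridge, J. M. (1997). Multiplicative panel data models without the strict exogeneity assumption. *Econometric Theory*, *13*, 667–678.

Zhan, R., Hadad, V., Hirshberg, D. A., & Athey, S. (2021). Off-policy evaluation via adaptive weighting with data from contextual bandits. arXiv:2106.02029.
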